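# The Information Radius of Gaussian Processes with Analytic Kernels, with Application to Exact Learning Curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** The posterior variance of a Gaussian process is often bounded by keeping only the training data within an *information radius* of the test point. We determine how large this radius must be for stationary kernels whose spectrum decays exponentially or faster, including the squared exponential and rational quadratic kernels. For the squared exponential kernel with length scale $l$ and $N$ noisy samples, it is of order $l\sqrt{\log N}$, and we find the exact factor lost at this scale. The result follows from an asymptotic formula for the posterior variance with exact constant. The formula holds in every dimension, for dependent data, at zeros of the input density, and throughout the transition from local to global use of the data. We also obtain extrapolation exponents and exact average learning curves.

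## 1 Introduction

Safety guarantees for Gaussian process (GP) regression in learning-based control are expressed through the posterior variance [1, 2, 3]. Since the variance depends on the inverse of a large kernel matrix, a common way to analyze it is to discard all data far from the test point. Lederer, Umlauft and Hirche [1] call the radius of the retained ball the information radius, and they obtain convergence rates by letting it shrink. Their experiments also show a limit of this approach: for some kernels, the true rate hardly changes when the input density vanishes at the test point. This raises two questions. What is the posterior variance, and how far away are the data that determine it?

For Matérn kernels, Pauwels, Bach and Vert [4] found an asymptotic formula for the population version of the variance. It involves only the density at the test point. They conjectured that it fails for the squared exponential kernel. For analytic kernels, the sharp results in several dimensions that we know concern global quantities, such as the order of the effective dimension [5].

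This paper answers both questions for spectral densities that decay like $\exp(-c|\omega|^\alpha)$ with $\alpha\ge1$. The answers are governed by one length,
$$\tau_N\asymp l\,(\log N)^{1-1/\alpha}.$$
We prove an exact pointwise formula for the variance, which agrees with the local formula if and only if $\tau_N\to0$. Otherwise its constant depends on the whole input domain through an obstacle problem in $\mathbb C^d$. A shrinking radius $\rho_N$ is asymptotically lossless if and only if $\rho_N/\tau_N\to\infty$, and we compute the loss for every limit of this ratio. In particular, at a fixed length scale every shrinking radius loses an unbounded factor.

Section 2 discusses earlier work. Section 3 states the results, and Section 4 evaluates them for standard kernels. The proofs are in the appendices.

## 2 Related Work

### 2.1 Gaussian Process Regression

Consider a GP with kernel $k$, inputs $x^{(1)},\dots,x^{(N)}\in\mathbb X\subset\mathbb R^d$, and fixed noise variance $\sigma_0^2>0$. With kernel matrix $K_N$ and kernel vector $k_N(x)$, the posterior variance is
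$$\sigma_N^2(x)=k(x,x)-k_N(x)^T(K_N+\sigma_0^2I)^{-1}k_N(x).$$
Let $\mathcal H$ be the reproducing kernel Hilbert space, with norm $\|\cdot\|$, and let $\mu_N$ be the empirical distribution of the inputs. The Woodbury identity gives
$$\sigma_N^2(x)=\frac{\sigma_0^2}{N}\sup_{f\in\mathcal H\setminus\{0\}}\frac{f(x)^2}{q_N(f)},\qquad q_N(f)=e^{-2L}\|f\|^2+\int f^2\,d\mu_N,\qquad L=\frac12\log\frac N{\sigma_0^2}.\tag{1}$$

Throughout, $|\cdot|$ is the Euclidean norm and $\sim$ means that a ratio tends to one. For $z\in\mathbb C^d$ we write $y=\operatorname{Im}z$ and $z\cdot z=\sum_jz_j^2$. We abbreviate plurisubharmonic to psh. Positive constants $c,C$ do not depend on $N$ and may change between lines.

### 2.2 Local Variance Bounds and Average Learning Curves

Let $\sigma_{N,\rho}^2(x)\ge\sigma_N^2(x)$ be the posterior variance computed from the set $\mathbb B_\rho(x)$ of inputs within distance $\rho$ of $x$. For positive, decreasing isotropic kernels, the bound of [1, 6] is
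$$\sigma^2_{N,\rho}(x)\le k(0)-\frac{k(\rho)^2}{k(0)+\sigma_0^2/\#\mathbb B_\rho(x)}.\tag{2}$$
Any upper bound that only uses $\mathbb B_\rho(x)$ is at least $\sigma^2_{N,\rho}(x)$. The ratio $\sigma^2_{N,\rho}/\sigma_N^2$ therefore measures the unavoidable cost of localization.

For independent inputs with distribution $\mu$, the average learning curve is $e(N)=\sigma_0^2+E\int\sigma_N^2\,d\mu$. Local upper bounds for it appear in [1, 7]. Spectral bounds and approximations are compared in [8].

### 2.3 Literature Review

Widom [9] determined eigenvalue asymptotics of stationary kernels. On an interval, he found different behavior for subexponential, exponential and superexponential spectra. Our three regimes are pointwise, multivariate counterparts of these cases. Janz, Akhavan and Tsybakov [5] determine the maximum effective dimension of a fixed kernel up to constant factors. Exact exponents for widths of holomorphic function classes are due to Zakharyuta and Nivoche, see [10]. These results do not give the variance at a prescribed point.

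The nonlocal behavior of analytic kernels is well known. It appears as a failure of the screening effect [11], and Karvonen and Oates [12] bound the variance from above far from the data. Power laws for noisy analytic continuation in one variable are given in [13, 14]. The link between long length scales and polynomial regression is known as the flat limit [15].

Our methods come from the study of polynomial Christoffel functions, whose multivariate asymptotics are treated in [16]. We use Lubinsky's idea of passing to entire functions of exponential type [17], and weighted $\bar\partial$-estimates in the spirit of Berman and Ortega-Cerdà [18]. In the polynomial case, convex bodies like those of Lemma 3.1 were used by Bedford and Taylor to describe the equilibrium density [19], see also [20].

## 3 Posterior Variance of Gaussian Processes with Analytic Kernels

We consider any sequence of regression problems with $N\to\infty$. The data sets need not be nested, and the length scale may vary.

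### 3.1 Exact Asymptotic Behavior

**Assumption 1.** The kernel is $k(x,x')=\int e^{i\omega\cdot(x-x')/l}S(\omega)\,d\omega$. Here $S$ is even, integrable, bounded away from zero on bounded sets, and
$$-\log S(\omega)\sim2(b|\omega|)^\alpha\qquad(|\omega|\to\infty)$$
for some $\alpha\ge1$ and $b>0$. The length scale $l=l_N$ satisfies $|\log l_N|=o(\log N)$, and
$$\tau_N:=b\,l_N\,L^{1-1/\alpha}\longrightarrow\tau\in[0,\infty].$$

**Assumption 2.** The set $\mathbb X$ is compact and is a union of congruent nondegenerate closed parallelepipeds. There is a probability distribution $\mu$ on $\mathbb X$ with bounded density $p$, which gives mass at least $cr^C$ to each ball of radius $r\le1$ centered in $\mathbb X$. For some $\gamma>0$ and $\epsilon_N\to0$, all large $N$ and all convex sets $A$ satisfy
$$|\mu_N(A)-\mu(A)|\le\epsilon_N\,\mu(A)+N^{-\gamma}.\tag{3}$$

The condition on $\mathbb X$ holds for the closure of any bounded Lipschitz domain. Condition (3) is discussed in Section 3.3.

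By (1), we need to know how fast a function can oscillate if it is bounded on the data and has norm at most $e^L$. This is encoded by its growth in $\mathbb C^d$, which will turn out to be at most about $e^{nu(z)}$. The scale $n$ and the *extremal function* $u$ are defined as follows.

- **Local regime, $\tau=0$.** Set $n=L/\tau_N$ and $u(z)=|y|$.
- **Critical regime, $0<\tau<\infty$.** Set $n=L$. Let $u$ be the supremum of all psh functions $v$ on $\mathbb C^d$ with $v\le0$ on $\mathbb X$ and
$$v(z)\le\varphi(y):=\max_{0\le t\le1}\big(1-t^\alpha+t|y|/\tau\big).\tag{4}$$
- **Global regime, $\tau=\infty$.** Set $n=L/\log\tau_N$. Let $u$ be the supremum of all psh functions $v$ with $v\le0$ on $\mathbb X$ and $v(z)\le\log(1+|z|)+C_v$. This is the Siciak extremal function of $\mathbb X$.

In the last two regimes, we call the functions $v$ in the supremum *admissible*. For a symmetric convex body $\Omega\subset\mathbb R^d$, write $h_\Omega(y)=\max_{\xi\in\Omega}\xi\cdot y$.

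**Lemma 3.1.** *For each interior point $x$ of $\mathbb X$ there is a symmetric convex body $\Omega_x$ such that $u(z)=(1+o(1))h_{\Omega_x}(y)$ as $z\to x$.*

The set $n\Omega_x$ can be read as the band of frequencies resolved near $x$. In the local regime $\Omega_x$ is the unit ball. For $\beta\ge0$, define
$$\Lambda_\beta(\Omega)=\sup_F\frac{F(0)^2}{\int_{\mathbb R^d}F(\xi)^2|\xi|^\beta\,d\xi},\tag{5}$$
where $F\ne0$ is entire, real on $\mathbb R^d$, and bounded by a multiple of $e^{h_\Omega(y)}$. Scaling gives $\Lambda_\beta(t\Omega)=t^{d+\beta}\Lambda_\beta(\Omega)$. The Paley–Wiener theorem and the Cauchy–Schwarz inequality give $\Lambda_0(\Omega)=\operatorname{vol}(\Omega)/(2\pi)^d$.

**Theorem 3.1.** *Let Assumptions 1 and 2 hold. Let $x$ be an interior point of $\mathbb X$ with*
$$p(x+a)\sim p_0|a|^\beta\quad(a\to0),\qquad p_0>0,\ \beta\ge0.\tag{6}$$
*Then $0<\Lambda_\beta(\Omega_x)<\infty$ and*
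$$\sigma_N^2(x)\sim\frac{\sigma_0^2\,n^{d+\beta}}{N\,p_0}\,\Lambda_\beta(\Omega_x).$$
*In particular, if $p$ is continuous and positive at $x$, then*
$$\sigma_N^2(x)\sim\frac{\sigma_0^2\,n^d}{N\,p(x)}\,\frac{\operatorname{vol}(\Omega_x)}{(2\pi)^d}.\tag{7}$$

A zero of the density thus costs only a factor of order $n^\beta$. At the level of upper bounds, this does not require stationarity.

**Corollary 3.1.** *Let $k$ be any fixed kernel that is real analytic on $U\times U$ for an open set $U\supset\mathbb X$. Under Assumption 2 and (6), $\sigma_N^2(x)=O\big((\log N)^{d+\beta}/N\big)$.*

### 3.2 Information Radius and Extrapolation

For $0<s<\infty$, consider the planar problem (4) with $d=1$, $\tau=1$ and $\mathbb X=[-s,s]$. Define $\Psi_\alpha(s)$ by $\Omega_0=[-\Psi_\alpha(s),\Psi_\alpha(s)]$, and put $\Psi_\alpha(0)=\infty$ and $\Psi_\alpha(\infty)=1$. This one function gives the cost of localization in every dimension.

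**Theorem 3.2.** *In the setting of Theorem 3.1, let $\rho_N\to0$ and $\rho_N/\tau_N\to s\in[0,\infty]$. Then*
$$\frac{\sigma^2_{N,\rho_N}(x)}{\sigma_N^2(x)}\longrightarrow\Psi_\alpha(s)^{d+\beta}.$$
*For $0<s<\infty$, with $\operatorname{agm}$ denoting the arithmetic-geometric mean,*
$$\Psi_1(s)=\operatorname{agm}\Big(1,\coth\frac{\pi s}2\Big),\qquad 1<\Psi_1(s)\le\Psi_\alpha(s)\le\Psi_1(s/\alpha).\tag{8}$$

Hence $\tau_N$ is the information radius. Even in the local regime, it exceeds the resolution $1/n$ of the posterior by the factor $L$.

**Remark 3.1.** The proofs also apply with $\mu_N=\mu$, which is the setting of [4]. For $\tau=0$, equation (7) is the formula of [4]. For $\tau=\infty$, it has a larger order than that formula. For $0<\tau<\infty$, it has a strictly larger constant: if $\mathbb X$ lies within distance $R$ of $x$, then $\Omega_x$ contains the ball of radius $\Psi_\alpha(R/\tau)/\tau$. This confirms the conjecture of [4] for the distributions considered here.

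The same extremal function describes the variance away from the data.

**Theorem 3.3.** *Let Assumptions 1 and 2 hold and let $x\in\mathbb R^d\setminus\mathbb X$. Then*
$$\sigma_N^2(x)=\begin{cases}N^{o(1)},&\tau=0,\\ N^{-1+u(x)+o(1)},&0<\tau<\infty,\\ N^{-1}\exp\big((2u(x)+o(1))\,n\big),&\tau=\infty.\end{cases}$$

### 3.3 Conditions on the Generation of the Training Data

Data collected on-line are dependent, so it matters that (3) is a weak requirement.

**Lemma 3.2.** *Let $\mu$ have a bounded density on $\mathbb X$. Suppose that a random sequence in $\mathbb X$ satisfies $E(\mu_N(A)-\mu(A))^2\le CN^{-\kappa}$ for some $\kappa>0$, uniformly over cubes $A$. Then (3) holds almost surely for some $\gamma>0$, with $\epsilon_N=0$. For independent samples from $\mu$, it fails at a given large $N$ with probability at most $\exp(-N^c)$.*

For example, a stationary closed-loop trajectory with summable strong mixing coefficients satisfies this condition with $\kappa=1$. In the setting of Theorem 3.1, it yields the same asymptotic variance as independent sampling from its stationary distribution, including the constant.

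### 3.4 Application to Average Learning Curves

The density cancels when (7) is integrated against $\mu$. The next theorem shows that the boundary and the zeros of the density contribute nothing further.

**Theorem 3.4.** *Let Assumption 1 hold, and let the inputs be independent samples from a distribution $\mu$ as in Assumption 2. Suppose that a nonzero polynomial $Q$ vanishes on $\partial\mathbb X$, and that $p$ is continuous and positive on $\mathbb X\setminus\{Q=0\}$. Then*
$$e(N)-\sigma_0^2\sim I\,\frac{\sigma_0^2\,n^d}{N},\qquad I=\frac1{(2\pi)^d}\int_{\mathbb X}\operatorname{vol}(\Omega_x)\,dx\in(0,\infty).$$
*The constant $I$ does not depend on $p$. If $\tau=\infty$, then $I=1/d!$.*

The condition on the boundary covers balls, polytopes and their finite unions.

## 4 Evaluation for Standard Kernels

### 4.1 Squared Exponential Kernel

For $k(x,x')=\exp(-|x-x'|^2/2l^2)$ we have $\alpha=2$, $b=1/2$ and
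$$\tau_N=l\sqrt{\log(N/\sigma_0^2)/8}.$$
The local regime is therefore $l^2\log N\to0$. A fixed length scale lies in the global regime, with $n\sim\log N/\log\log N$. On the cube $[-R,R]^d$, Theorem 3.1 gives
$$\sigma_N^2(x)\sim\frac{\sigma_0^2\,n^d}{d!\,\pi^d\,N\,p(x)\prod_j\sqrt{R^2-x_j^2}}.\tag{9}$$

The experiments of [1] use $\mathbb X=[0.5,1.5]$ and $x=1$. The table compares their bounds with the true asymptotics.

| Input density | Rate of the bound (2) in [1] | True asymptotics of $\sigma_N^2(1)$ |
|---|---|---|
| $1$ | $N^{-2/3}$ | $\dfrac{2\sigma_0^2}{\pi N}\dfrac{\log N}{\log\log N}$ |
| $4\lvert x-1\rvert$ | $N^{-1/2}$ | $\dfrac{\sigma_0^2}{4N}\Big(\dfrac{\log N}{\log\log N}\Big)^2$ |

For polynomial and neural network kernels, [1] observes a rate close to $N^{-1}$ under both densities and attributes this to non-isotropy. Corollary 3.1 proves this rate up to logarithms from analyticity alone.

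### 4.2 Rational Quadratic Kernel

For $k(x,x')=(1+|x-x'|^2/2\nu l^2)^{-\nu}$ we have $\alpha=1$ and $\tau_N=l\sqrt{\nu/2}$. Every fixed length scale is critical. For $\mathbb X=[-R,R]$, put
$$D(z)=\cosh\frac{\pi z}\tau-\cosh\frac{\pi R}\tau,\qquad J(x)=\int_x^\infty\frac{dt}{\sqrt{D(t)}}.$$
If $p$ is continuous and positive on $\mathbb X$, then
$$\sigma_N^2(x)\sim\frac{\sigma_0^2\log N}{2\pi N\,p(x)\,J(R)\sqrt{|D(x)|}}\quad(|x|<R),\qquad\sigma_N^2(x)=N^{-J(|x|)/J(R)+o(1)}\quad(|x|>R).\tag{10}$$

## 5 Conclusion

For the analytic kernels studied here, the data that determine the posterior variance extend to a distance of order $l(\log N)^{1-1/\alpha}$, or throughout the domain if it is smaller. One extremal function gives the pointwise variance, the cost of localization, the extrapolation exponent and the average learning curve.

The results are asymptotic and come without error rates. At a fixed length scale the global regime is approached slowly, because $\tau_N$ grows only like a power of $\log N$. We have not determined the variance at boundary points of $\mathbb X$.

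## A The Extremal Function

We write $B_r$ for the ball of radius $r$ about $0$ in $\mathbb C^d$. We use the standard properties of psh functions from [21], together with the formula for the Siciak function of a cube [21, Chapter 5]:
$$u_{[-R,R]^d}(z)=\max_j\big|\operatorname{Im}\arccos(z_j/R)\big|.\tag{11}$$

**Lemma A.1.** *Let $U\subset\mathbb C^d$ be an open neighborhood of $\mathbb X$ and let $M>0$. If $v$ is psh on $U$, with $v\le M$ on $U$ and $v\le0$ on $\mathbb X$, then $v(z)\le CM\operatorname{dist}(z,\mathbb X)^{1/2}$. Near each interior point of $\mathbb X$, also $v(z)\le CM|y|$. The constants and neighborhoods do not depend on $v$ or $M$.*

*Proof.* Let $\Delta=\{|\zeta-1/2|<1\}$, and let $H$ be the harmonic measure of $\partial\Delta$ in $\Delta\setminus[0,1]$. Then $H(\zeta)\le C\operatorname{dist}(\zeta,[0,1])^{1/2}$, and $H(\zeta)\le C|\operatorname{Im}\zeta|$ near $1/2$.

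Each point of $\mathbb X$ lies in a parallelepiped contained in $\mathbb X$, of fixed shape and fixed small size. In affine coordinates this parallelepiped is $[0,1]^d$, and $\Delta^d\subset U$. The maximum principle, applied to one coordinate at a time, gives $v(z)\le M\sum_jH(z_j)$ on $\Delta^d$. This proves the first bound near $\mathbb X$, and elsewhere it follows from $v\le M$. For the second bound, use a small cube centered at the interior point. ∎

**Lemma A.2.** *For $\tau>0$, the function $u$ is admissible, nonnegative, and satisfies $|u(z+a)-u(z)|\le C|a|^{1/2}$ for $|a|\le1$. On each compact set, $u(z)\ge c|y|$.*

*Proof.* If $\tau<\infty$, then $\varphi$ is Lipschitz and $\varphi(y)\ge\max(1,|y|/\tau)$, so $|y|/\tau$ is admissible. If $\tau=\infty$, comparison with an outer and an inner cube in (11) gives the lower bound and $u(z)\le\log(1+|z|)+C$.

In both cases admissible functions are locally uniformly bounded above. By Lemma A.1, if $v$ is admissible then so is $v(\cdot+a)-C|a|^{1/2}$. This proves the continuity estimate. A continuous supremum of psh functions is psh. ∎

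*Proof of Lemma 3.1.* We may assume $\tau>0$ and $x=0$. Choose $r$ such that the real points of $\overline B_{3r}$ lie in $\mathbb X$ and $c|y|\le u\le C|y|\le1$ on $\overline B_{3r}$.

First we show that $u$ hardly depends on the real part. Let $x',a$ be real, with $|x'|\le r$ and $|a|$ small. Put $\eta=c/(2r)$ and
$$v(z)=(1-\delta)u(z+a)-\delta\eta\operatorname{Re}\big((z-x')\cdot(z-x')\big).$$
On the sphere $|z-x'|=r$, the last term, including its sign, equals $\delta\eta(2|y|^2-r^2)\le\delta u(z)-\delta\eta r^2$. By Lemma A.2, $v\le u$ on this sphere if $\delta$ is a suitable multiple of $|a|^{1/2}$.

Inside the sphere, $v\le1$ by the maximum principle, and $v\le0$ at real points. Hence the function equal to $\max(u,v)$ inside and to $u$ outside is admissible, and so $v\le u$. Evaluating at $x'+iy$ gives
$$u(x'+iy)\ge\big(1-C|a|^{1/2}\big)\,u(x'+a+iy)\qquad(|y|\le r).\tag{12}$$

Next we show that the dependence on $y$ is asymptotically convex. Let $\psi(z)=u(z)-\operatorname{Re}(z\cdot z)$ and
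$$G(y)=\max_{x'\in\mathbb R^d,\ |x'|\le2r}\psi(x'+iy).$$
Comparison with $x'=0$ shows that a maximizer $x_y$ satisfies $|x_y|^2\le C|y|$. Therefore, for $z$ near $0$, $G(\operatorname{Im}z)$ is the maximum of $\psi(z+a)$ over real $|a|\le r$. It is thus continuous and psh. Since it does not depend on $\operatorname{Re}z$, the function $G$ is convex near $0$.

As $G(0)=0$, convexity gives $G(y)=h(y)+o(|y|)$, where $h$ is the directional derivative at $0$. Moreover,
$$u(iy)\le G(y)\le u(x_y+iy)+|y|^2=(1+o(1))u(iy)$$
by (12). The function $h$ is sublinear and at least $c|y|$. It is even because $u(\bar z)=u(z)$. Hence it is the support function of a symmetric convex body, and (12) completes the proof. ∎

## B Exact Asymptotic Behavior

In every regime, $n\to\infty$ and $\log n=o(L)$. We call a quantity *negligible* if it is $O(n^{-j})$ for every $j$. Thus $e^{-cn}$ and $N^{-c}$ are negligible.

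Put $S_l(\omega)=l^dS(l\omega)$ and $\omega_N=L/\tau_N$, so that $(bl|\omega|)^\alpha=L(|\omega|/\omega_N)^\alpha$. If $f(x)=\int e^{i\omega\cdot x}\hat f(\omega)\,d\omega$, then $\|f\|^2=\int|\hat f|^2/S_l$. Assumption 1 gives, for each $\theta\in(0,1)$,
$$\int S_l(\omega)\exp\big(2L(\theta|\omega|/\omega_N)^\alpha\big)\,d\omega\le C_\theta,\tag{13}$$
$$1/S_l(\omega)\le\exp\big(2L(|\omega|/\omega_N)^\alpha+o(L)\big)\qquad\text{uniformly for }|\omega|\le2\omega_N.\tag{14}$$

Lemmas B.1 to B.3 bound the variance from above. Lemma B.4 supplies functions that attain the bound.

**Lemma B.1.** *Let $f$ be holomorphic on a fixed complex neighborhood $U$ of $\mathbb X$, and put $M=\max(1,\sup_{\mathbb X}|f|)$. If $|f|\le Me^{Cn}$ on $U$ and $\int|f|^2d\mu_N\le4$, then $M\le n^{C'}$ for large $N$.*

*Proof.* Assume $M>1$. Lemma A.1, applied to $\log(|f|/M)$, gives $|f|\le CM$ within distance $n^{-2}$ of $\mathbb X$. By Cauchy's estimate, $|f|\ge M/2$ on the ball of radius $n^{-3}$ around a maximum point in $\mathbb X$. This ball has $\mu_N$-mass at least $n^{-C}$ by Assumption 2. ∎

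**Lemma B.2.** *For each $\varepsilon>0$ there are continuous linear maps $f\mapsto\tilde f$ from $\mathcal H$ to entire functions that are real on $\mathbb R^d$, with the following properties, uniformly over $q_N(f)\le1$. The difference $f-\tilde f$ is negligible on compact subsets of $\mathbb R^d$, and*
$$|\tilde f|\le\exp\big((1+\varepsilon)nu+o(n)\big)\quad\text{on }\mathbb C^d.$$
*If $\tau=\infty$, then $\tilde f$ is a polynomial of degree at most $(1+\varepsilon)n$.*

*Proof.* It suffices to prove this for small $\varepsilon$, with $3\varepsilon$ in place of $\varepsilon$ in the conclusions. We have $\|f\|\le e^L$. Let $f_1$ be the part of $f$ with frequencies $|\omega|\le(1+\varepsilon)\omega_N$, and choose $\theta<1$ with $\theta(1+\varepsilon)>1$. The Cauchy–Schwarz inequality and (13) give $|f-f_1|\le Ce^{-cL}$ on $\mathbb R^d$, and
$$|f_1(z)|\le C\exp\Big(L\max_{0\le t\le1}\big(1-t^\alpha+(1+\varepsilon)t|y|/\tau_N\big)\Big).\tag{15}$$

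If $\tau=0$, take $\tilde f=f_1$. The claim follows from (15), since $L=o(n)$.

If $0<\tau<\infty$, again take $\tilde f=f_1$. Then $|\tilde f|\le Ce^{(1+2\varepsilon)n\varphi(y)}$, and Lemma B.1 gives $|\tilde f|\le n^C$ on $\mathbb X$. Hence $\log(n^{-C}|\tilde f|)/((1+2\varepsilon)n)$ is admissible.

If $\tau=\infty$, then $|f_1|\le Ce^{(1+2\varepsilon)L}$ on $B_{\varepsilon\tau_N}$. Let $\tilde f$ be the Taylor polynomial of $f_1$ of degree $\lfloor(1+3\varepsilon)n\rfloor$. On a fixed ball, the remainder is at most
$$Ce^{(1+2\varepsilon)L}(C/\tau_N)^{(1+3\varepsilon)n}=e^{-\varepsilon L+o(L)}.$$
By the definition of $u$, every polynomial $P$ satisfies
$$|P|\le e^{u\deg P}\sup_{\mathbb X}|P|.\tag{16}$$
Together with Lemma B.1, this gives the claim. ∎

**Lemma B.3.** *Let $x$ satisfy (6), and let $\Omega$ be a symmetric convex body. Let $f_N$ be holomorphic on a fixed complex ball $B$ around $x$ and real at real points. Suppose that $f_N(x)\to1$ and $|f_N|\le e^{nh_\Omega(y)+o(n)}$ on $B$. Then*
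$$\liminf_{N\to\infty}\ n^{d+\beta}\int_Bf_N^2\,d\mu_N\ge p_0/\Lambda_\beta(\Omega)>0.$$
*If $\beta=0$, it suffices that $f_N(x_N)\to1$ for some real $x_N\to x$.*

*Proof.* Let $x=0$ and $h=h_\Omega$. We may pass to a subsequence along which the quantity on the left converges to a finite limit. Fix $\varepsilon>0$, and take $r$ so small that $\overline B_r\subset B$ and $p(a)\ge p_0|a|^\beta/2$ for $0<|a|\le r$. Put
$$G_N(z)=f_N(z)e^{-\delta n\,z\cdot z},$$
where $\delta>0$ satisfies $2\delta r|y|\le\varepsilon h(y)$ for all $y$. Let $M_N\ge1/2$ be the maximum of $|G_N|$ over the real points of $\overline B_r$.

On the sphere $|z|=r$, for large $N$,
$$n^{-1}\log|G_N|\le h(y)+\delta(2|y|^2-r^2)+o(1)\le(1+\varepsilon)h(y)-\delta r^2/2.$$
Let $x'$ be real and let $e$ be a real unit vector. The set $\{\zeta:\operatorname{Im}\zeta>0,\ x'+\zeta e\in B_r\}$ is a half disc, on which $h(y)=h(e)\operatorname{Im}\zeta$ is harmonic. The maximum principle on these half discs yields
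$$|G_N(z)|\le M_Ne^{(1+\varepsilon)nh(y)}\quad\text{on }B_r.\tag{17}$$

At real points $|G_N(x')|\le e^{o(n)-\delta n|x'|^2}$, so the points where $M_N$ is attained tend to $0$. By (17) and Cauchy's estimate, $|f_N|\ge|G_N|\ge M_N/2$ on a real ball of radius $c/n$ around such a point. By (3), this ball has $\mu_N$-mass at least $cn^{-d-\beta}$. Hence $M_N$ is bounded.

By Montel's theorem, a subsequence of $G_N(\cdot/n)$ converges locally uniformly to an entire function $F$ with $F(0)=1$ and $|F|\le Ce^{(1+\varepsilon)h(y)}$. By (3) and (6), the image of $n^{d+\beta}\mu_N$ under $x'\mapsto nx'$ converges vaguely to $p_0|\xi|^\beta d\xi$. The limit in question is therefore at least
$$p_0\int F^2|\xi|^\beta d\xi\ge p_0(1+\varepsilon)^{-d-\beta}/\Lambda_\beta(\Omega).$$
Now let $\varepsilon\to0$.

Cauchy's estimate likewise gives $\sup_{\mathbb R^d}F^2\le C\int F^2|\xi|^\beta d\xi$ for every $F$ in (5), because $|F|\le e^{h(y)}\sup_{\mathbb R^d}|F|$ by the Phragmén–Lindelöf principle. Thus $\Lambda_\beta(\Omega)<\infty$. For the last assertion, center the whole argument at $x_N$. ∎

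**Lemma B.4.** *Let $\tau>0$ and $r,\kappa\in(0,1)$. Let $g_N$ be holomorphic on $B_{4r}$ and real at real points, with*
$$|g_N|\le e^{n(u-\kappa)}\quad\text{on }B_{4r}\setminus B_r.$$
*If $\tau<\infty$, assume also that $|g_N|\le e^{n(1-\kappa)}$ on $B_{4r}$. Then there are $f_N\in\mathcal H$ with $f_N(0)=g_N(0)$ such that $e^{-L}\|f_N\|$ and $\sup_{\mathbb X}|f_N-1_{B_{2r}}g_N|$ are negligible.*

*Proof.* We construct complex-valued functions, whose real parts on $\mathbb R^d$ then have the required properties.

Choose $\theta\in(1-\kappa,1)$ with $(1-\theta)u\le\kappa/8$ on $B_{4r}$. Define
$$w(z)=\prod_{j=1}^d\Big(\frac{\sin(z_j/R)}{z_j/R}\Big)^m,\qquad(m,R)=\begin{cases}(d+4,\ 4),&\tau<\infty,\\(\lceil\theta n\rceil+d+3,\ \tau_N),&\tau=\infty.\end{cases}\tag{18}$$
Then $|w|\le1$ on $\mathbb R^d$ and $|\log|w||\le Cm/R^2=o(n)$ on $B_{4r}$. Let $\chi$ be a smooth cutoff, equal to $1$ on $B_{3r}$ and compactly supported in $B_{4r}$.

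We use Hörmander's theorem [22, Theorem 4.4.2]. It states that for psh $\Phi$ on $\mathbb C^d$ and a $\bar\partial$-closed $(0,1)$-form $\eta$ with $\int|\eta|^2e^{-\Phi}<\infty$, there is $v$ with $\bar\partial v=\eta$ and
$$\int|v|^2e^{-\Phi}(1+|z|^2)^{-2}\le\int|\eta|^2e^{-\Phi}.$$
Take $\eta=\bar\partial(\chi g_N/w)$ and $\Phi=2\theta nu+2d\log|z|$. The right side is at most $e^{-3\kappa n/2}$ for large $N$.

The function $v$ is holomorphic on $B_{3r}$. Since $|z|^{-2d}$ is not integrable at the origin, $v(0)=0$. Hence $F=\chi g_N/w-v$ is entire, with $F(0)=g_N(0)$. Outside $B_r$, it satisfies the same integral bound as $v$, up to a constant.

Apply the mean value inequality on balls of a fixed radius below $r$ on which $u$ varies by at most $\kappa/4$. It bounds $|F(z)|$ for $|z|\ge2r$, and $|v(z)|$ for $|z|\le2r$, by
$$C(1+|z|)^{d+2}\exp\big(\theta nu(z)-\kappa n/2\big).\tag{19}$$
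Put $f_N=wF$. As $u=0$ on $\mathbb X$, the claimed approximation on $\mathbb X$ follows. It remains to bound the norm.

*Case $\tau<\infty$.* By (19) and the additional hypothesis, $|F(z)|\le C(1+|z|)^{d+2}e^{\theta L\varphi(y)}$ everywhere. Fix $\theta'\in(\theta,1)$. Since $\varphi(y)\ge|y|/\tau$, factors $e^{C|y|}$ can be absorbed, and for large $N$
$$|f_N(x'+iy)|\le Ce^{\theta'L\varphi(y)}\prod_j(1+|x_j'|)^{-2}.$$
Let $t=\tau|\omega|/(\theta'L)$. Shifting the contour of the Fourier integral gives
$$|\hat f_N(\omega)|\le C\exp\Big(\theta'L\inf_y\big(\varphi(y)-t|y|/\tau\big)\Big).$$
For $t>1$ the infimum is $-\infty$. For $t\le1$ it equals $1-t^\alpha$, because this function is concave. By (14) and $\theta'^\alpha\le\theta'$, we obtain $|\hat f_N|^2/S_l\le e^{2\theta'L+o(L)}$ on a support of volume $O(L^d)$. Thus $\|f_N\|\le e^{\theta'L+o(L)}$.

*Case $\tau=\infty$.* By (19), $F$ is a polynomial of degree less than $m$, and the maximum principle gives $\sup_{\mathbb X}|F|\le e^{Cn}$. Let $P$ be any polynomial of degree less than $m$. From (16) and $|\sin t/t|\le2/(1+|t|)$, we get on $\mathbb R^d$
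$$|wP|(x')\le e^{Cm}R^m\prod_j(1+|x_j'|/R)^{-1}\sup_{\mathbb X}|P|.$$
Here $m=o(L)$ and $(m+d/2)\log R=\theta L+o(L)$. By the Paley–Wiener theorem, the spectrum of $wP$ lies in $[-m/R,m/R]^d$, and $m/R=o(\omega_N)$. Plancherel's identity and (14) give
$$\|wP\|\le e^{\theta L+o(L)}\sup_{\mathbb X}|P|.\tag{20}$$
Taking $P=F$ finishes the proof. ∎

*Proof of Theorem 3.1.* Translate $x$ to $0$ and write $h=h_{\Omega_x}$. By (1), we must show that
$$a_N:=n^{d+\beta}\min\{q_N(f):f(0)=1\}\longrightarrow p_0/\Lambda_\beta(\Omega_x).$$

*Lower bound on $a_N$.* Along a subsequence with bounded $a_N$, the minimizers $f_N$ eventually satisfy $q_N(f_N)\le1$. By Lemmas B.2 and 3.1, the functions $\tilde f_N$ satisfy the hypotheses of Lemma B.3 with $\Omega=(1+\varepsilon)^2\Omega_x$. Moreover, $\int\tilde f_N^2d\mu_N$ exceeds $q_N(f_N)$ by at most a negligible amount. Letting $\varepsilon\to0$ gives $\liminf a_N\ge p_0/\Lambda_\beta(\Omega_x)$.

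*Upper bound on $a_N$.* Let $\psi$ be the characteristic function of a smooth even probability density supported in $\varepsilon\Omega_x$. Testing (5) with $\psi$ shows that $\Lambda_\beta(\Omega_x)>0$.

Let $F$ be any function in (5) with $F(0)=1$ and finite integral, and put $F_\varepsilon(z)=F((1-3\varepsilon)z)\psi(z)$. It decays rapidly on $\mathbb R^d$ and satisfies
$$|F_\varepsilon|\le Ce^{(1-2\varepsilon)h(y)},\qquad\int F_\varepsilon^2|\xi|^\beta d\xi\le(1-3\varepsilon)^{-d-\beta}\int F^2|\xi|^\beta d\xi.$$

If $\tau=0$, let $f_N(z)=F_\varepsilon(nz)$. Its spectrum lies in $|\omega|\le(1-2\varepsilon)\omega_N$, so $e^{-L}\|f_N\|$ is negligible by (14).

If $\tau>0$, choose $r<1$ with $(1-\varepsilon)h(y)\le u(z)\le1/2$ on $B_{4r}$. Let $g_N(z)=F_\varepsilon(nz)e^{-\delta n\,z\cdot z}$, where $\delta>0$ satisfies $8\delta r|y|\le\varepsilon h(y)$ for all $y$. On $B_{4r}$,
$$|g_N(z)|\le C\exp\big(n[(1-2\varepsilon)h(y)+2\delta|y|^2-\delta|z|^2]\big)\le Ce^{n(u(z)-\delta|z|^2)}.$$
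Thus Lemma B.4 applies and provides $f_N$.

In both cases $f_N(0)=1$, and $q_N(f_N)$ exceeds $\int F_\varepsilon(nx')^2d\mu_N(x')$ by at most a negligible amount. The integrand is bounded and $Cn$-Lipschitz. Applying (3) on a grid of cubes with side $N^{-\gamma/(2d)}$, we may replace $\mu_N$ by $(1+\epsilon_N)\mu$ at negligible cost. Since $p(a)\le C|a|^\beta$, dominated convergence gives
$$\limsup a_N\le p_0\int F_\varepsilon^2|\xi|^\beta d\xi.$$
Let $\varepsilon\to0$ and optimize over $F$. ∎

*Proof of Corollary 3.1.* Take $n=L$. Analyticity and the reproducing property give $|\partial^jf|\le C^{|j|+1}j!\,\|f\|$ near $\mathbb X$ for all multi-indices $j$. Hence every $f\in\mathcal H$ extends to a fixed complex neighborhood of $\mathbb X$, where $|f|\le C\|f\|$.

If $q_N(f)\le1$, Lemmas B.1 and A.1 give $|f|\le n^Ce^{Cn|y|}$ near $x$. Lemma B.3 then gives $\liminf a_N>0$. None of these three lemmas uses Assumption 1. ∎

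## C Information Radius, Extrapolation and Closed Forms

**Lemma C.1.** *Let $d=\alpha=1$, $0<\tau<\infty$ and $\mathbb X=[-R,R]$. With $D,J$ as in Section 4.2, we have $u(x)=1-J(|x|)/J(R)$ for real $|x|>R$. For $|x|<R$, the interval $\Omega_x$ has radius $1/(J(R)\sqrt{|D(x)|})$.*

*Proof.* On $0<\operatorname{Im}z<\tau$, the function $D$ omits $[0,\infty)$. Choose its square root with positive imaginary part, and put
$$v(z)=J(R)^{-1}\operatorname{Re}\int_R^zD(\zeta)^{-1/2}d\zeta.$$
The integrand is imaginary on $(-R,R)$ and on $\operatorname{Im}z=\tau$. It is real for real $|z|>R$, and it decays exponentially at infinity. Hence $v$ is bounded, vanishes on $\mathbb X$, equals $1$ on $\operatorname{Im}z=\tau$, and has zero normal derivative for real $|z|>R$.

The even reflection of $v$ is therefore the harmonic measure of the lines $|y|=\tau$ in the strip slit along $\mathbb X$. Here $\varphi=\max(1,|y|/\tau)$. By the maximum principle, $v$ dominates every admissible function on the strip, in particular $|y|/\tau$. Continued by $|y|/\tau$ outside the strip, it is itself admissible. Thus $u=v$ on the strip, and both formulas follow. ∎

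*Proof of Theorem 3.2.* We first prove (8). The substitution $\cosh(\pi t/2)=\cosh(\pi s/2)/\sin\vartheta$ and Gauss's integral for the arithmetic-geometric mean give, for $\tau=1$ and $R=s$,
$$J(s)=\frac{\sqrt2}\pi\int_0^{\pi/2}\frac{d\vartheta}{\sqrt{\cosh^2(\pi s/2)-\sin^2\vartheta}}=\frac1{\sqrt2\,\operatorname{agm}\big(\cosh\frac{\pi s}2,\sinh\frac{\pi s}2\big)}.$$
Since $\sqrt{|D(0)|}=\sqrt2\sinh(\pi s/2)$, Lemma C.1 yields the formula for $\Psi_1$. The inequalities $1-t\le1-t^\alpha\le\alpha(1-t)$ imply
$$\max(1,|y|)\le\varphi(y)\le\alpha\max(1,|y|/\alpha).$$
Monotonicity of $u$ in the obstacle and scaling give the rest of (8).

Next, let $u_d$ be the extremal function of the real ball of radius $s$ in dimension $d$, with $\tau=1$. For a real unit vector $e$, the function $\zeta\mapsto u_d(\zeta e)$ is admissible in dimension one, and $z\mapsto u_1(e\cdot z)$ is admissible in dimension $d$. Hence $u_d(\zeta e)=u_1(\zeta)$. In every dimension, $\Omega_0$ is therefore the ball of radius $\Psi_\alpha(s)$.

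We may assume $\rho_N=N^{-o(1)}$. This is automatic if $s>0$. If $s=0$, enlarge $\rho_N$ to $\max(\rho_N,\min(1,\tau_N)/L)$, which only decreases the local variance.

The ball around $x$ contains $N'\sim Np_0c_\beta\rho_N^{d+\beta}$ inputs, where $c_\beta=\int_{|\xi|\le1}|\xi|^\beta d\xi$. Rescale it to the unit ball. By (3) and (6), the rescaled inputs satisfy Assumption 2 with density $|\xi|^\beta/c_\beta$ and a smaller $\gamma$. The rescaled kernel satisfies Assumption 1 with
$$l'=l/\rho_N,\qquad L'\sim L,\qquad\tau_N'\sim\tau_N/\rho_N\to1/s.$$
Theorem 3.1, applied to the rescaled problem with its own $n'$ and $\Omega_0'$, gives
$$\sigma^2_{N,\rho_N}(x)\sim\frac{\sigma_0^2}{Np_0}\Big(\frac{n'}{\rho_N}\Big)^{d+\beta}\Lambda_\beta(\Omega_0').$$
We compare this with Theorem 3.1 for the full data set. Note that $s>0$ forces $\tau=0$.

- If $s=\infty$, both bodies are the unit ball and $n'/\rho_N\sim n$.
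- If $0<s<\infty$, then $n'/\rho_N\sim n/s$, and $\Omega_0'$ is the ball of radius $s\Psi_\alpha(s)$.
- If $s=0$, use that $n$ is of order $L/\log(1+\tau_N)$ in every regime. Then
$$\frac{n'}{\rho_Nn}\ge\frac{c\log(1+\tau_N)}{\rho_N\log(\tau_N/\rho_N)}.$$
This is at least $c(\tau_N/\rho_N)/\log(\tau_N/\rho_N)$ when $\tau_N\le1$, and at least $c/(\rho_N\log(1/\rho_N))$ otherwise. Both tend to infinity. ∎

*Proof of Theorem 3.3.* Translate $x$ to $0$. For $\tau>0$, the upper bound follows from (1) and Lemma B.2.

For the lower bound, fix a small $\kappa>0$. Choose $r$ such that $B_{4r}$ misses $\mathbb X$ and $u\ge u(0)-\kappa$ on it. Lemma B.4 applies to the constant $g_N=e^{n(u(0)-2\kappa)}$, since $u(0)\le\varphi(0)=1$ when $\tau<\infty$. It gives $f_N$ with $q_N(f_N)\le1$, so $N\sigma_N^2(0)\ge\sigma_0^2e^{2n(u(0)-2\kappa)}$. Let $\kappa\to0$.

For $\tau=0$, use the function $w$ of (18) with $m=\lceil L\rceil$ and $R=\operatorname{dist}(0,\mathbb X)/(3\sqrt d)$. Then $w(0)=1$ and $|w|\le e^{-L}$ on $\mathbb X$. Its $L^2$ norm is bounded, and its spectrum lies in a ball of radius $O(L)=o(\omega_N)$. Thus $\|w\|\le e^{o(L)}$ by (14), and (1) gives $e^{-o(L)}\le\sigma_N^2(0)\le k(0,0)$. ∎

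*Formulas of Section 4.* Equation (10) follows from Lemma C.1. For the cube, (11) gives $h_{\Omega_x}(y)=\max_j|y_j|/\sqrt{R^2-x_j^2}$. So $\Omega_x$ is a cross-polytope of volume $2^d/(d!\prod_j\sqrt{R^2-x_j^2})$, which proves (9).

In the table, $\Omega_x=[-2,2]$. Its second row uses $\Lambda_1([-a,a])=a^2/4$. To see this, note that passing to the even part of $F$ does not decrease the quotient in (5). Even functions $F$ correspond to radial functions on $\mathbb R^2$ with spectrum in the disc of radius $a$, and their squared $L^2$ norm is $\pi\int_{\mathbb R}F^2|\xi|\,d\xi$. The formula for $\Lambda_0$ in dimension two now gives $\pi\cdot\pi a^2/(2\pi)^2=a^2/4$.

## D Training Data and Average Learning Curves

*Proof of Lemma 3.2.* Put $\gamma'=\kappa/(6d+4)$, and cover $\mathbb X$ by $O(N^{d\gamma'})$ grid cubes of side $N^{-\gamma'}$. By Chebyshev's inequality, with probability at least $1-CN^{-\kappa/2}$ the measures $\mu_N$ and $\mu$ differ by at most $N^{-(d+1)\gamma'}$ on every cube. The boundary of a convex set meets $O(N^{(d-1)\gamma'})$ of these cubes. Since $p$ is bounded, the discrepancy over convex sets is then $O(N^{-\gamma'})$.

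Apply the Borel–Cantelli lemma along $N=j^a$, with an integer $a>2/\kappa$. Between consecutive terms, $\mu_N$ changes by $O(N^{-1/a})$ in total variation. Thus any $\gamma<\min(\gamma',1/a)$ works. For independent samples, take $\kappa=1$ and use Hoeffding's inequality instead of Chebyshev's. ∎

*Proof of Theorem 3.4.* Since $\sigma_N^2\le k(0,0)$, Lemma 3.2 allows us to discard data sets that violate (3). The preceding results hold along every sequence of the remaining data sets, and hence uniformly over them.

Put $Z_\delta=\mathbb X\cap\{|Q|<\delta\}$. On the compact set $\mathbb X\setminus Z_\delta$, the function $N\sigma_N^2/n^d$ is uniformly bounded for large $N$. This follows from the lower bound on $a_N$ in the proof of Theorem 3.1, using the last assertion of Lemma B.3. By (7) and dominated convergence,
$$\frac N{\sigma_0^2n^d}\,E\int_{\mathbb X\setminus Z_\delta}\sigma_N^2\,d\mu\longrightarrow\frac1{(2\pi)^d}\int_{\mathbb X\setminus Z_\delta}\operatorname{vol}(\Omega_x)\,dx.\tag{21}$$

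We control $Z_\delta$ by counting dimensions. For a set $A$, let $T_N(A)$ be the trace of the quadratic form $\int_Af^2d\mu_N$ on the Hilbert space $(\mathcal H,q_N)$. By (1), $T_N(A)=\sigma_0^{-2}\sum_{x^{(i)}\in A}\sigma_N^2(x^{(i)})$. Adding one independent input, with the kernel unchanged, exchangeability gives
$$E\int_A\frac{\sigma_N^2}{\sigma_0^2+\sigma_N^2}\,d\mu=\frac{E\,T_{N+1}(A)}{N+1}.\tag{22}$$
If $f^2\le q_N(f)$ on $A$ for all $f$ in a closed subspace of codimension $M$, then
$$T_N(A)\le M+1.\tag{23}$$
Indeed, the trace on that subspace is at most $1$, and all eigenvalues of the form are at most $1$.

Let $P_f$ be the Taylor polynomial of degree $\lceil C_1n\rceil$ of the function $\tilde f$ from Lemma B.2. If $q_N(f)\le1$, then $|\tilde f|\le e^{Cn}$ on a fixed large ball. For large enough $C_1$, we therefore have $|f-P_f|\le1/2$ and $|P_f|\le e^{Cn}$ on $\mathbb X$.

Fix a small $\varepsilon>0$ and let $j=\lceil\varepsilon n\rceil$. The condition that $Q^j$ divides $P_f$ defines a closed subspace of codimension at most $C\varepsilon n^d$. For $f$ in this subspace with $q_N(f)\le1$, the quotient $P_f/Q^j$ is bounded by $e^{Cn}$ on a fixed cube in $\mathbb X\setminus\{Q=0\}$. By (16) for that cube, it is bounded by $e^{Cn}$ on $\mathbb X$, with $C$ independent of $\varepsilon$. Hence
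$$|f|\le\tfrac12+\delta^{\varepsilon n}e^{Cn}\le1\quad\text{on }Z_\delta$$
for all sufficiently small $\delta$.

By (22), (23) and $\sigma_N^2\le k(0,0)$, the contribution of $Z_\delta$ to the learning curve is at most $C\varepsilon n^d/N$. Letting $\delta\to0$ in (21) and then $\varepsilon\to0$ proves the asymptotic formula and the finiteness of $I$.

Finally, let $\tau=\infty$. The same splitting in (22) gives $E\,T_{N+1}(\mathbb X)\sim In^d$, so it suffices to compute this trace. Applying (23) to the null space of $f\mapsto\tilde f$ gives
$$T_N(\mathbb X)\le(1+\varepsilon+o(1))^dn^d/d!.$$
For the reverse bound, fix $\theta<1$ and consider the functions $f=wP$ in (20). They form a space of dimension $(\theta+o(1))^dn^d/d!$. On $\mathbb X$ we have $|w|\ge e^{-o(n)}$, and $|f|\le e^{o(n)}q_N(f)^{1/2}$ by Lemma B.2. Thus (20) gives $e^{-2L}\|f\|^2=o(1)\,q_N(f)$ uniformly on this space. The trace is therefore at least $1-o(1)$ times its dimension. Letting $\varepsilon\to0$ and $\theta\to1$ yields $I=1/d!$. ∎
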